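# Exploration Bonuses Need Exponentially Many Episodes under Bellman Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanette and Wainwright analyze linear $Q$-learning under two structural conditions. Bellman closure suffices when a fixed controller supplies the data, but their guarantee for exploration requires a low-rank MDP. We show that this distinction cannot be removed by any tuning of the bonus, the replay mechanism or the target networks. We construct a Bellman-closed MDP with two actions, $d$ features and horizon $H$ on which every greedy least-squares method with a bonus monotone in the elliptical uncertainty sees no reward for $(d/C)^H$ episodes. This holds even if the tuning is adaptive and is done with knowledge of the MDP. The exponent is correct to within one, because geometrically inflated bonuses succeed after about $d^{H+1}$ episodes, even under realizability alone. With the customary tuning, regret can be linear already at horizon two.

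## 1 Introduction

The standard way to explore with linear function approximation is to fit action values by least squares and add a bonus that measures their uncertainty. On low-rank MDPs this gives polynomial regret, both for LSVI-UCB [9] and for the streaming algorithm S⁴Q-learning of Zanette and Wainwright [17].

Regression itself needs less than low rank. It is enough that the Bellman operator map linear functions to linear functions, a condition known as Bellman closure. Accordingly, the paper [17] defines two notions of misspecification. The one based on closure governs its theorem for a stationary controller. Its exploration theorem mentions closure in its wording, but refers to the low-rank notion, which is the one used in the proof.

No statistical barrier forces this restriction, since a globally optimistic algorithm has polynomial regret under closure [16]. This leaves a question: is low rank needed only by the analysis of bonuses, or by the bonuses themselves?

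### 1.1 Our contributions

We show that the bonuses themselves fail, and we determine the cost.

**Theorem (informal).** *Fix the horizon $H$. Under Bellman closure, the best-tuned bonus method needs between $\Omega(d^H)$ and $\widetilde O(d^{H+1})$ episodes in the worst case to find a near-optimal policy.*

The lower bound (Theorem 1) is the main result. One MDP defeats all choices of bonus size and shape, replay weights, projection radius and target-network schedule. On that MDP, uniformly random play finds the reward in $O(2^H)$ episodes. For large $d$, bonuses are therefore exponentially worse than random play.

The upper bound (Theorem 2) uses bonus multipliers that grow by about $\sqrt d$ from each stage to the preceding one. Theorem 3 shows that this growth is necessary. With a smaller ratio, the algorithm may never try the optimal action of a two-stage problem.

### 1.2 Relation to past work

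Zanette et al. [16] noted that bonuses take value functions outside the linear class, and used global optimism instead. The closest work is that of Golowich and Moitra [7]. They explain that elliptical bonuses and truncation need not have linear backups, and that compensating for the propagated bonus leads to exponentially growing multipliers. They then design a different bonus that works for few actions. Efficient algorithms under closure have also been given for deterministic dynamics [15] and in the recent preprint [5]. These works identify steps of the usual proof that break. To our knowledge, it has not been shown that the usual algorithm fails, or that retuning cannot repair it.

Exponential lower bounds for all algorithms are known when only $Q^\star$ is linear [12, 13]. By [16], they cannot extend to closure. Weisz et al. [13] also prove a $d^{O(H)}$ upper bound for least-squares value iteration with a generative model. Theorem 2 is an online counterpart, obtained with the running minimum of [3, 8].

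Other lower bounds are specific to optimistic algorithms. LinUCB can fail when its radius is too small [4], and ellipsoidal-bonus methods obey a polynomial gap-dependent lower bound on linear MDPs [18]. Lattimore et al. [11] show that LinUCB can be trapped by extrapolating from misspecified data. Theorem 3 uses a related trap, but the model is exact and the algorithm creates the error itself. Our main construction combines the classical combination lock [10, 14] with the "noisy television" that distracts curiosity-driven agents [6].

## 2 Background and problem formulation

### 2.1 Finite-horizon Markov decision processes

An episode has stages $h\in[H]$ and starts from a fixed initial distribution. Actions form a finite ordered set, and rewards lie in $[-1,1]$. The Bellman operator is
$$(\mathcal T_hQ')(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(s,a)}\max_{a'}Q'(s',a').$$
Let $J(\pi)$ be the expected return of a policy $\pi$, and let $\pi^k$ be the policy executed in episode $k$. As in [17], replay episodes count towards
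$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(J(\pi^\star)-J(\pi^k)\big).$$

### 2.2 Structural conditions

The learner has features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. Let $\mathcal Q_h^{\rm lin}=\{\langle\phi_h,\theta\rangle:\|\theta\|_2\le1\}$ and $\mathcal Q^{\rm lin}_{H+1}=\{0\}$.

**Assumption 1 (Bellman closure).** $\mathcal T_h\mathcal Q_{h+1}^{\rm lin}\subseteq\mathcal Q_h^{\rm lin}$ for every $h$.

**Assumption 2 (Realizability).** $Q_h^\star\in\mathcal Q_h^{\rm lin}$ for every $h$.

Assumption 1 is that of [17], with the same normalization, and it implies Assumption 2. The low-rank condition asks for linear backups of all bounded functions.

## 3 Algorithms

We first explain the failure informally. We then define the general class covered by Theorem 1, and the concrete algorithm studied in Theorems 2 and 3.

### 3.1 Some intuition

Suppose that a transition leads to a state with feature $g$ or $-g$, with equal probability. Every linear function has mean zero there, so Bellman closure cannot distinguish this transition from termination. A bonus is positive at both states. We call such states *decoys*.

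Now take a lock in which the agent must choose *go* at every stage, and may instead *quit*. The feature of *go* is the difference between the features of two probe states, which the agent visits occasionally by chance. The first probe leads into the lock, and the second leads to a decoy. Least squares then values *go* as
$$\text{(optimistic value of the lock)}-\text{(optimistic value of the decoy)}.$$
If the decoys are the more uncertain states, optimism about the future counts against *go*.

It remains to keep the immediate bonus of *go* below that of *quit*. We spread *quit* over about $d$ random directions, so that it stays uncertain. The probes can then be about $d$ times rarer than the lock states and still make *go* look well known. Since the probes are the agent's only way into the next stage of the lock, this factor compounds.

### 3.2 Bonus methods

Write $(s_h^i,a_h^i,r_h^i)$ for the data of episode $i$, and $\phi_h^i=\phi_h(s_h^i,a_h^i)$. A *window* $W$ is a union of at most two intervals of past episodes. Together with $\lambda\ge1$, it defines the *width*
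$$w(s,a)=\|\phi_h(s,a)\|_{\Lambda^{-1}},\qquad \Lambda=\lambda I+\sum_{i\in W}\phi_h^i(\phi_h^i)^\top .$$

**Definition 1.** For $\kappa\ge1$, a bonus $b\ge0$ is *$\kappa$-monotone* if it vanishes wherever $w$ does, and
$$\kappa\,w(s,a)\le w(s',a')\quad\Longrightarrow\quad b(s,a)\le b(s',a').$$

The bonuses $\beta w$ and $\beta w^2$, and the threshold bonus $\beta\mathbf 1\{w\ge t\}$ with $t>0$, are $1$-monotone. Any bonus between $\beta w$ and $\kappa\beta w$ is $\kappa$-monotone.

**Definition 2.** A *$\kappa$-bonus method* keeps a pool of action-value functions for each stage. Every pool starts as $\{0\}$, and pool $H+1$ never changes. Between episodes, the method may perform the following operations any finite number of times.

- **Backup.** Choose $h$, a target $Q'$ in pool $h+1$, weights $\omega_i\ge0$ on past episodes, $\lambda'>0$ and $R\in(0,\infty]$. Compute
$$\widehat\theta=\arg\min_{\|\theta\|_2\le R}\ \sum_i\omega_i\Big(\langle\phi_h^i,\theta\rangle-r_h^i-\max_aQ'(s_{h+1}^i,a)\Big)^2+\lambda'\|\theta\|_2^2. \tag{1}$$
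Choose a window, $\lambda\ge1$ and a $\kappa$-monotone bonus $b$. Add $\langle\phi_h,\widehat\theta\rangle+b$ to pool $h$.
- **Combination.** Add to a pool the clipped version $\min\{1,Q\}$ of a member, the pointwise minimum of two members, or a convex combination of two members.

Before each episode, the method selects one member of each pool and acts greedily on it, with ties going to the first action. All choices may be random, and may depend on the history and on the true MDP.

Both LSVI-UCB and S⁴Q-learning are $1$-bonus methods. In the latter, the target networks are pool members, policy replay selects old members, and the window consists of a replay block and a greedy block.

### 3.3 The phased algorithm

This algorithm runs in phases $p=1,2,\dots$, with parameters $\lambda\ge1$, $\beta_1,\dots,\beta_H$ and $\tau\ge0$ that may vary with $p$. Let $N_p$ be the number of greedy episodes before phase $p$.

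1. For $h=H,\dots,1$, take a dataset of $N_p$ episodes. Under *experience replay*, these are the past greedy episodes. Under *policy replay*, they are fresh episodes, each run with the policy of a uniformly chosen past greedy episode. Solve (1) on this dataset with unit weights, $\lambda'=\lambda$, $R\in\{1,\infty\}$ and target $Q_{h+1}$. Set
$$Q_h=\min\{1,\langle\phi_h,\widehat\theta_h\rangle+\beta_hw_h\},$$
where $w_h$ is the width of the dataset.
2. Play the greedy policy for at least one episode. Stop once the squared widths encountered at some stage during these episodes sum to at least $\tau$.

Experience replay with $\tau=0$ gives LSVI-UCB. Policy replay with logarithmic $\tau$ gives S⁴Q-learning, streamlined so that one sample serves both the regression and the bonus. In the *running-minimum variant*, each $Q_h$ is replaced by its minimum with the previous $Q_h$ before it is used.

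## 4 Main results

### 4.1 A lower bound for every tuning

**Theorem 1.** *Let $\kappa\ge1$, $H\ge1$, $d\ge243\kappa^4+3$ and $L\ge6H\log d$. There is an MDP with two actions, at most $3d$ states per stage and deterministic nonnegative rewards that satisfies Assumption 1 in dimension $d$ and has the following property. For every $\kappa$-bonus method, every $\delta\in(0,1)$ and every*
$$K\le\delta\Big(\frac{d-3}{81\kappa^4}\Big)^{H},$$
*with probability at least $1-\delta$:*

*(a) all rewards observed in the first $K$ episodes are zero;*

*(b) $\operatorname{Regret}(K)\ge K/(26\kappa^2\sqrt L)$.*

The proof is in Appendix A.

**Some comments.** In this MDP, every controller has a nonsingular feature covariance at every stage. The population fit of a linear target is therefore its exact backup, and the transfer error in Definition 1 of [17] is zero for every controller. Hence the low-rank hypothesis in the exploration theorem of [17] cannot be replaced by that definition.

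The factor $1/\sqrt L$ reflects the unit-ball normalization. The learner never sees the nonzero reward, so we may raise it to one. Closure then holds for a ball of radius at most $7\kappa^2\sqrt L$, and the regret is at least $K/4$.

The result does not rest on unfavorable tie-breaking. Take $\kappa=1$, and suppose the method acts on functions built from backups with bonuses $\beta w$, where $0<\beta\le\sqrt L$. The proof then shows that the wrong action is strictly preferred, even after clipping.

### 4.2 A nearly matching upper bound

Put $D=d\log(1+K)$ and $\beta_0=1+2\sqrt{D+2\log(2H/\delta)}$.

**Theorem 2.** *Suppose that Assumption 2 holds. Run the running-minimum variant with experience replay, $\tau=0$, $\lambda=1$, $R=\infty$ and*
$$\beta_H=\beta_0,\qquad\beta_h=\beta_0+\sqrt{8D}\,\beta_{h+1}\quad(1\le h<H).$$
*With probability at least $1-\delta$,*
$$\operatorname{Regret}(K)\le8\beta_0^2\,(8D)^{(H-1)/2}\sqrt K.$$

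The proof is in Appendix B. For fixed $H$, this $1$-bonus method reaches average regret $\varepsilon$ after $\widetilde O(d^{H+1}/\varepsilon^2)$ episodes. At the accuracy of Theorem 1, closure therefore saves bonus methods at most a factor $\widetilde O(d)$ over realizability.

### 4.3 The customary tuning

The algorithms of [9, 17] use the same multiplier at every stage. With that tuning, the failure is not limited to an initial period. Write $L_p=\log(8dp^2/\delta)$.

**Theorem 3.** *Let $d\ge2$ and $\bar\tau\ge0$. There is an MDP with $H=2$ and three actions that satisfies Assumption 1 and has the following property. Run the phased algorithm with either kind of replay. Suppose that $\beta_2$ is nondecreasing in $p$, and that in each phase*
$$\tau\le\bar\tau,\qquad\min\{\beta_1,\beta_2\}\ge2\sqrt{\lambda+L_p},\qquad\beta_1\le\frac{\sqrt d}{8}\,\beta_2. \tag{2}$$
*With probability at least $1-\delta$, the optimal action is never played for as long as these conditions hold. Throughout that time,*
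$$\operatorname{Regret}(K)\ge\frac{K}{64\sqrt{1+\bar\tau}}.$$

Equal multipliers satisfy the last condition in (2) once $d\ge64$, however large they are. Thus LSVI-UCB has regret $\Omega(K)$, and a logarithmic trigger gives $\Omega(K/\sqrt{\log K})$. Avoiding the trap forces an exponential factor in front of $\sqrt K$.

**Corollary 1.** *Let $d\ge2$. Use experience replay and $\tau=0$, with or without running minima. Fix $K$, $\lambda$ and multipliers $\beta_h\ge2\sqrt{\lambda+\log(16dK^2)}$. On some MDP satisfying Assumption 1, with probability at least $1/2$,*
$$\operatorname{Regret}(K)\ge\frac1{64}\min\Big\{\frac K{\sqrt d},\ \beta_H\Big(\frac d{64}\Big)^{(H-1)/2}\sqrt{dK}\Big\}.$$

For $\beta_H$ of order $\sqrt d$, the second term has the same power $d^{(H+1)/2}$ as Theorem 2. Appendix C proves both results.

## 5 Discussion

**On replay and target networks.** These mechanisms control which data and which targets enter a regression. In our example, the fitted value of *go* is nonpositive for every weighting of the data and every available target (Lemma 3). Neither mechanism can correct it.

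**On the form of the bonus.** The example exploits the fact that a pointwise bonus rewards uncertain features even at states where no decision is made. Bonuses designed to have linear backups, as in [7], fall outside Definition 1. Theorem 1 shows that efficient algorithms under closure must depart from Definition 2 in some such way.

**Future directions.** Our episode counts differ by a factor of $d$, and by constants and logarithms raised to the power $H$. The lower bound does not cover softmax policies or random linear perturbations of the parameter. The upper bound uses running minima and stores all data, and we do not know whether a streaming bonus method can attain it.

## A Proof of Theorem 1

We define the MDP, and then exhibit a set of action-value functions that no bonus method can leave.

### A.1 Construction

Set
$$m=d-3,\qquad q=\frac{81\kappa^4}{m}\le\frac13,\qquad \alpha_h=(40\kappa^4L+5h)^{-1/2}.$$
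Let $e_1,e_2,e_3,g_1,\dots,g_m$ be an orthonormal basis of $\mathbb R^d$. The first action is *quit* and the second is *go*. They differ only at the gates. The states at stage $h$ are as follows, with $j\in[m]$.

| State and action | Feature | Next state |
|---|---|---|
| gate $\mathsf G_j$, *quit* | $2\kappa\alpha_hg_j$ | sink |
| gate $\mathsf G_j$, *go* | $\alpha_he_2$ | uniformly random gate |
| probe $\mathsf P_1$ | $e_1/2$ | uniformly random gate |
| probe $\mathsf P_2$ | $e_1/2-\alpha_he_2$ | uniformly random decoy |
| decoy $\mathsf D_j^\pm$ | $\pm4\kappa^2\alpha_hg_j$ | sink |
| feeder $\mathsf F$ | $e_3$ | each of $\mathsf P_1,\mathsf P_2,\mathsf F$ with probability $q$; otherwise sink |
| sink | $0$ | sink |

All features have norm at most one. At stage $H$, the action *go* at a gate and the state $\mathsf P_1$ pay $\Delta=\alpha_{H+1}$. All other rewards are zero.

The initial state is a uniform gate with probability $1/4$, and a uniform decoy with probability $1/4$. It is each of $\mathsf P_1,\mathsf P_2,\mathsf F$ with probability $q/4$, and otherwise the sink.

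Put $p_h=q^{h-1}/4$. Under the policy that always quits, induction on $h$ gives the following probabilities at stage $h$:

- each gate $\mathsf G_j$ has probability $p_h/m$;
- each pair $\{\mathsf D_j^+,\mathsf D_j^-\}$ has probability $p_h/m$;
- each of $\mathsf P_1,\mathsf P_2,\mathsf F$ has probability $qp_h$.

### A.2 Main argument

**Lemma 1 (Closure).** *The MDP satisfies Assumption 1.*

Draw $K$ independent trajectories of the always-quit policy in advance. Use the $k$th of them as episode $k$ whenever the policy selected for that episode quits at every gate, and use fresh randomness otherwise. The selection does not depend on the $k$th trajectory, so the run has the correct law.

**Lemma 2 (Order of the widths).** *With probability at least $1-\delta$, these trajectories contain no nonzero reward and satisfy the following. For every stage, window and $\lambda\ge1$, every gate $\mathsf G$, every decoy $\mathsf D$ and every action $a$,*
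$$\kappa\,w(\mathsf G,\mathrm{go})<w(\mathsf G,\mathrm{quit}),\qquad \kappa\,w(\mathsf G,\mathrm{quit})\le w(\mathsf D,a).$$

Let $\mathcal C$ be the set of functions $Q$ that vanish at the sink and satisfy, for all $\mathsf G$, $\mathsf D$ and $a$,
$$\max\{0,Q(\mathsf G,\mathrm{go})\}\le Q(\mathsf G,\mathrm{quit})\le Q(\mathsf D,a). \tag{3}$$

**Lemma 3 (Sign of the fit).** *Suppose that $Q'\in\mathcal C$, and that the data contain no nonzero reward and no use of go at a gate. For all weights, $\lambda'$ and $R$, the solution of (1) satisfies $\langle\widehat\theta,e_2\rangle\le0$, and $\langle\widehat\theta,g_j\rangle=0$ for every $j$.*

Work on the event of Lemma 2. We show by induction over operations and episodes that every pool is contained in $\mathcal C$. This holds initially. As long as it holds, (3) makes every selected policy quit at every gate, so the data are the trajectories drawn in advance.

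Clipping, minima and convex combinations preserve $\mathcal C$. By Lemma 3, a backup produces a function $Q$ with
$$Q(\mathsf G,\mathrm{go})\le b(\mathsf G,\mathrm{go}),\qquad Q(\mathsf G,\mathrm{quit})=b(\mathsf G,\mathrm{quit})\ge0,\qquad Q(\mathsf D,a)=b(\mathsf D,a).$$
It also vanishes at the sink. Lemma 2 and $\kappa$-monotonicity now give (3). This completes the induction and proves part (a).

The always-go policy earns $\Delta$ whenever the initial state is a gate, where the always-quit policy earns nothing. From every other initial state it does at least as well. Each episode therefore has regret at least $\Delta/4$. Since $5(H+1)\le L$, we have $\Delta^{-2}\le41\kappa^4L$, and part (b) follows.

For the comment on ties, take $\kappa=1$ and $b=\beta w$ with $0<\beta\le\sqrt L$. The strict inequality in Lemma 2 gives
$$Q(\mathsf G,\mathrm{go})<Q(\mathsf G,\mathrm{quit})\le2\beta\alpha_h<1.$$
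Combinations of such functions inherit the strict preference. ∎

### A.3 Proof of Lemma 1

At stage $H$, the reward has parameter $2\Delta e_1+(\Delta/\alpha_H)e_2$. Its squared norm is $\Delta^2(4+\alpha_H^{-2})\le1$.

Fix $h<H$ and a next-stage parameter $\theta'=x_1e_1+x_2e_2+x_3e_3+\sum_jz_jg_j$. Write $\alpha'=\alpha_{h+1}$ and $\varrho^2=x_2^2+\|z\|_2^2$. Under $\theta'$, the sink has value zero and a uniform decoy has mean value zero. The mean values of a uniform gate and of the successor of $\mathsf F$ are
$$A=\frac{\alpha'}m\sum_j\max\{x_2,2\kappa z_j\},\qquad B=q(x_1-\alpha'x_2+x_3).$$
Checking each row of the table shows that the backup is linear, with parameter
$$\theta=2Ae_1+(A/\alpha_h)e_2+Be_3.$$

We claim that $|A|\le\alpha'\varrho$. The lower bound follows from $A\ge\alpha'x_2$. For the upper bound, assume by homogeneity that $\varrho=1$, and note that $m\ge16\kappa^2$.

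- If $x_2\le1/2$, each maximum is at most $1/2+2\kappa|z_j|$. Hence $A/\alpha'\le1/2+2\kappa/\sqrt m\le1$.
- If $x_2>1/2$, then $\max\{x_2,t\}\le x_2+t^2/(4x_2)\le x_2+t^2/2$ for every real $t$. Hence
$$A/\alpha'\le x_2+\frac{2\kappa^2}{m}(1-x_2^2)\le x_2+\frac{1-x_2}4\le1.$$

Since $3q^2\le1$, Cauchy–Schwarz gives $B^2\le x_1^2+x_3^2+\alpha'^2\varrho^2$. Using $\alpha'^{-2}=\alpha_h^{-2}+5$, we conclude that
$$\|\theta\|_2^2\le\alpha'^2\varrho^2(5+\alpha_h^{-2})+x_1^2+x_3^2=\|\theta'\|_2^2.\qquad∎$$

### A.4 Proof of Lemma 2

A trajectory contains a nonzero reward only if it visits $\mathsf P_1$ at stage $H$. This happens in at least one of the $K$ trajectories with probability at most $Kq^H/4\le\delta/4$.

Fix a stage $h$ and a window $W$, and put $\bar n=|W|p_h/m$. Let $n_j$ count the visits to $\mathsf G_j$, and $n_j'$ the visits to $\{\mathsf D_j^+,\mathsf D_j^-\}$. Both have mean $\bar n$. Let $u_1,u_2$ count the visits to $\mathsf P_1,\mathsf P_2$. Both have mean $qm\bar n=81\kappa^4\bar n$.

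By Lemma 4 in Appendix D, a count with mean $\mu$ lies in $[\mu/2-L,\,2\mu+L]$ except with probability $2e^{-L}$. There are at most $K^4$ nonempty windows, and $K\le\delta d^H$. So all counts lie in their intervals except with probability at most
$$4dHK^4e^{-L}\le4dH\,\delta\,d^{-2H}\le\delta/2.$$
Assume that they do, and fix any $\lambda\ge1$.

Write $\alpha=\alpha_h$ and
$$S=(4\kappa^2+16\kappa^4)\alpha^2\le20\kappa^4\alpha^2,\qquad\sigma=\lambda+S\bar n.$$
The choice of $\alpha_h$ gives $SL\le1/2\le\lambda/2$. Each $g_j$ is an eigenvector of $\Lambda$, with eigenvalue
$$\lambda+4\kappa^2\alpha^2n_j+16\kappa^4\alpha^2n_j'\in[\sigma/2,\,2\sigma).$$
It follows that
$$\frac{2\kappa^2\alpha^2}\sigma<w(\mathsf G,\mathrm{quit})^2\le\frac{8\kappa^2\alpha^2}\sigma,\qquad w(\mathsf D,a)^2\ge\frac{8\kappa^4\alpha^2}\sigma.$$
This proves the second inequality of the lemma. For the first, it suffices to show that $w(\mathsf G,\mathrm{go})^2\le2\alpha^2/\sigma$.

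If $S\bar n\le\lambda$, then $w(\mathsf G,\mathrm{go})^2\le\alpha^2/\lambda\le2\alpha^2/\sigma$.

If $S\bar n>\lambda$, then $\bar n\ge2L$, and so $u_1,u_2\ge81\kappa^4\bar n/2-L\ge40\kappa^4\bar n$. The feature of *go* is $v_1-v_2$, where $v_1,v_2$ are the features of the probes. For every vector $x$,
$$\langle v_1-v_2,x\rangle^2\le\Big(\frac1{u_1}+\frac1{u_2}\Big)\big(u_1\langle v_1,x\rangle^2+u_2\langle v_2,x\rangle^2\big)\le\frac{x^\top\Lambda x}{20\kappa^4\bar n}.$$
Therefore
$$w(\mathsf G,\mathrm{go})^2\le\frac1{20\kappa^4\bar n}\le\frac{\alpha^2}{S\bar n}\le\frac{2\alpha^2}\sigma.\qquad∎$$

### A.5 Proof of Lemma 3

Let $y_i$ be the regression targets. The optimality conditions for (1) give a number $\lambda''\ge\lambda'>0$ such that
$$\lambda''\widehat\theta=\sum_i\omega_i\big(y_i-\langle\phi_h^i,\widehat\theta\rangle\big)\phi_h^i. \tag{4}$$

A feature with a component along $g_j$ is a multiple of $g_j$ and leads to the sink, so its target is zero. Equation (4) then forces $\langle\widehat\theta,g_j\rangle=0$.

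Let $y=\max_jQ'(\mathsf G_j,\mathrm{quit})\ge0$. By (3), every target at $\mathsf P_1$ is at most $y$, and every target at $\mathsf P_2$ is at least $y$. Write $\theta_1,\theta_2$ for the coordinates of $\widehat\theta$ along $e_1,e_2$. The fitted values at the probes are
$$f_1=\theta_1/2,\qquad f_2=f_1-\alpha_h\theta_2.$$
Let $\rho_1,\rho_2$ be the weighted sums of the residuals at the two probes. Only the probes contribute to the first two coordinates of (4), so
$$\lambda''\theta_1=\frac{\rho_1+\rho_2}2,\qquad\lambda''\theta_2=-\alpha_h\rho_2.$$

Suppose that $\theta_2>0$. Then $\rho_2<0$, which requires $f_2>y$. Hence $f_1>f_2>y$, and so $\rho_1\le0$. The first equation now gives $\theta_1<0$. This contradicts $f_1>y\ge0$. ∎

## B Proof of Theorem 2

Superscript $k$ marks the quantities used in episode $k$. Write $V_h^k=\max_aQ_h^k(\cdot,a)$ and $w_h^k=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}$. Let $\theta_h^\star$ be a parameter of $Q_h^\star$ of norm at most one.

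The noise $\eta_h^i=r_h^i+V_{h+1}^\star(s_{h+1}^i)-Q_h^\star(s_h^i,a_h^i)$ is conditionally centered and lies in an interval of length four. It is therefore $2$-sub-Gaussian. By Lemma 5 in Appendix D, with probability at least $1-\delta/2$, for all $h$ and $k\le K$,
$$\Big\|\sum_{i<k}\eta_h^i\phi_h^i\Big\|_{(\Lambda_h^k)^{-1}}\le\beta_0-1,\qquad\sum_{i\le K}(w_h^i)^2\le2D. \tag{5}$$

**Optimism.** We show by backward induction on $h$ that $\|\widehat\theta_h^k-\theta_h^\star\|_{\Lambda_h^k}\le\beta_h$ for all $k\le K$. Because $Q_h^\star\le1$, this claim implies
$$Q_h^\star\le Q_h^k\le Q_h^\star+2\beta_h\|\phi_h\|_{(\Lambda_h^k)^{-1}}. \tag{6}$$

Fix $k$, and put $\xi_i=(V_{h+1}^k-V_{h+1}^\star)(s_{h+1}^i)$ for $i<k$. The normal equations give
$$\Lambda_h^k(\widehat\theta_h^k-\theta_h^\star)=\sum_{i<k}\eta_h^i\phi_h^i-\theta_h^\star+\sum_{i<k}\xi_i\phi_h^i.$$
In the norm $\|\cdot\|_{(\Lambda_h^k)^{-1}}$, the three terms are at most $\beta_0-1$, $1$ and $\|\xi\|_2$.

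For $h=H$ we have $\xi=0$. For $h<H$, the running minimum gives $V_{h+1}^k\le V_{h+1}^i$. Since $a_{h+1}^i$ is greedy for $Q_{h+1}^i$, the bound (6) at stage $h+1$ yields
$$0\le\xi_i\le(Q_{h+1}^i-Q_{h+1}^\star)(s_{h+1}^i,a_{h+1}^i)\le2\beta_{h+1}w_{h+1}^i.$$
By (5), $\|\xi\|_2\le\sqrt{8D}\,\beta_{h+1}$. This closes the induction.

**Regret.** Let $\mathbb E_k$ denote expectation given the history before episode $k$. The performance difference identity, greediness and (6) give
$$J(\pi^\star)-J(\pi^k)=\sum_h\mathbb E_k\big[V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\big]\le2\sum_h\beta_h\,\mathbb E_kw_h^k.$$
By Lemma 4, with probability at least $1-\delta/2$, for every $h$,
$$\sum_{k\le K}\mathbb E_k(w_h^k)^2\le4D+2\log(2H/\delta)\le\beta_0^2.$$
Cauchy–Schwarz then gives $\operatorname{Regret}(K)\le2\beta_0\sqrt K\sum_{h=1}^H\beta_h$. Since $\sqrt{8D}\ge2$, the recursion for $\beta_h$ gives $\sum_{h=1}^H\beta_h\le4\beta_0(8D)^{(H-1)/2}$. ∎

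## C Proofs for the customary tuning

### C.1 Proof of Theorem 3

**Construction.** Put $\gamma=1/(64\sqrt{1+\bar\tau})$ and $s=1/4-\gamma$. Stage one has a single state and three actions, in the following order.

| Action | Feature | Reward | Next state |
|---|---|---|---|
| *lure* | $e_2$ | $-1/2$ | uniformly random decoy |
| *safe* | $e_1$ | $s$ | sink |
| *best* | $-e_2/2$ | $1/4$ | sink |

At stage two all rewards are zero and all actions coincide. The $2d$ decoys have features $\pm e_1,\dots,\pm e_d$, and the sink has feature zero.

Every linear function has mean zero over the decoys. So every stage-one backup has parameter $se_1-e_2/2$, and Assumption 1 holds. Any episode that does not play *best* has regret at least $\gamma$.

**Counts.** Fix a phase $p$, and let $n$ be the number of earlier greedy episodes that played *lure*. Let $\widehat n$ count the plays of *lure* in the stage-one dataset. Let $n_j$ count the features $\pm e_j$ in the stage-two dataset. With probability at least $1-\delta$, for all $p$ and $j$,
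$$\frac n2-L_p\le\widehat n\le2n+L_p,\qquad\frac n{2d}-L_p\le n_j\le\frac{2n}d+L_p. \tag{7}$$
For policy replay, this follows from Lemma 4 applied conditionally to each fresh dataset. For experience replay, $\widehat n=n$, and we apply the time-uniform bound of Lemma 4 to the successive outcomes of *lure*. In both cases the failure probability is at most $\sum_p2(d+1)e^{-L_p}\le\delta$.

Assume (7), and define
$$\widetilde n=\max\{n,4d(\lambda+L_p)\},\qquad y=\beta_2\sqrt{d/\widetilde n}.$$
Then $\lambda+\widehat n\le3\widetilde n$ and $\lambda+n_j\le4\widetilde n/d$. The stage-two fit is zero, so the decoys $\pm e_j$ have value
$$Y_j=\min\{1,\beta_2/\sqrt{\lambda+n_j}\}\ge\min\{1,y/2\}.$$

**Action values.** The fitted value $f$ of *lure* is a convex combination of $0$ and the numbers $Y_j-1/2$. The fitted value of *safe* lies in $[0,s]$. In particular, the constraint $R=1$ is inactive. With $b=\beta_1/\sqrt{\lambda+\widehat n}$, the values before clipping satisfy
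$$I_{\rm lure}=f+b,\qquad I_{\rm best}=\frac{b-f}2,\qquad I_{\rm safe}\ge s.$$
For the last inequality, note that with $t$ samples of *safe*, its ridge bias is $s\lambda/(\lambda+t)$. This is at most its bonus $\beta_1/\sqrt{\lambda+t}$, because $\beta_1\ge\sqrt\lambda$.

There are two cases.

- If $y\ge1$, then every $Y_j\ge1/2$. Hence $f\ge0$ and $I_{\rm best}<I_{\rm lure}$.
- If $y<1$, then (2) forces $\widetilde n=n>4d(\lambda+L_p)$. By (7), $n_j\ge n/(4d)$ and $\widehat n\ge n/4$. Hence $Y_j\in[y/2,2y]$ and $b\le2\beta_1/\sqrt n\le y/4$. Since $f\ge y/2-1/2$,
$$I_{\rm best}\le\frac14-\frac y8. \tag{8}$$

If $y\le1/4$, the second case gives $f\le0$ and $I_{\rm lure}\le1/16<s$. So *lure* is chosen only in phases with $y>1/4$.

**An invariant.** We claim that every phase starts with
$$\beta_2\sqrt{d/n}>8\gamma. \tag{9}$$
This holds when $n=0$. Since $\beta_2$ is nondecreasing, it is preserved by any phase that does not choose *lure*.

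A phase that chooses *lure* has at most $\bar\tau(\lambda+\widehat n)+1\le3\bar\tau\widetilde n+1$ greedy episodes. The new value of $n$ is thus at most $4(1+\bar\tau)\widetilde n$. Since $y>1/4$ in such a phase, the new left side of (9) is at least
$$\frac{y}{2\sqrt{1+\bar\tau}}>\frac1{8\sqrt{1+\bar\tau}}=8\gamma.$$

**Conclusion.** When $y<1$, the left side of (9) equals $y$, and (8) gives $I_{\rm best}<s$. So in every phase, either $I_{\rm best}<I_{\rm lure}$ or $I_{\rm best}<s\le I_{\rm safe}$. Clipping preserves weak inequalities, and *best* is last in the order. Hence *best* is never chosen, and so it is never replayed. ∎

### C.2 Proof of Corollary 1

We first note that, with experience replay and constant parameters, the preceding proof also covers running minima. The values $Y_j$ are already nonincreasing in time. The value of *safe* stays at least $s$, and the value of *lure* is at most the current $I_{\rm lure}$. If $I_{\rm best}<s$ has ever occurred, *best* stays below *safe*. Otherwise $I_{\rm best}<I_{\rm lure}$ in all phases so far, and taking minima preserves this order.

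Suppose that $\beta_h\le\sqrt d\,\beta_{h+1}/8$ for some $h$. Place the MDP of Theorem 3, with $\bar\tau=0$, at stages $h$ and $h+1$. Precede it by a chain of states with feature $e_1$ and zero reward, and follow it by sinks. Closure is preserved, since a backup along the chain is a constant in $[-1,1]$. The proof of Theorem 3 with $\delta=1/2$ gives regret at least $K/64$.

Otherwise, $\beta_1\ge(d/64)^{(H-1)/2}\beta_H$. Put
$$\gamma=\tfrac12\min\big\{d^{-1/2},\ \beta_1\sqrt{d/K}\big\}.$$
At stage one, offer $d$ actions with features $e_1,\dots,e_d$ and reward $-\gamma$, and one action with zero feature and zero reward. All actions lead to the sink, so Assumption 1 holds.

In each of the first $K$ episodes, some action $e_j$ has been played at most $K/d$ times. Since $\beta_1\ge\sqrt\lambda$, its value before clipping, in this and every earlier episode, is at least
$$-\gamma+\frac{\beta_1}{\sqrt{\lambda+K/d}}>0.$$
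The optimal action has value zero and is never chosen. The regret is $\gamma K$, which gives the claim. ∎

## D Auxiliary results

**Lemma 4.** *Let $X_1,X_2,\dots\in[0,1]$ be adapted to a filtration. Let $S_n$ be the sum of the first $n$ terms, and $M_n$ the sum of their conditional means. For $L>0$, each of the events*
$$\{\exists n:S_n>2M_n+L\},\qquad\{\exists n:S_n<M_n/2-L\}$$
*has probability at most $e^{-L}$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(S_n-2M_n)$ and $\exp(M_n/2-S_n)$ are nonnegative supermartingales starting at one. By Ville's inequality [2], each of them ever exceeds $e^L$ with probability at most $e^{-L}$. ∎

**Lemma 5** ([1], Theorem 1 and Lemma 11). *Let $\phi_i\in\mathbb R^d$ be predictable with norm at most one, and let $\Lambda_k=I+\sum_{i<k}\phi_i\phi_i^\top$. Then*
$$\sum_{k\le K}\|\phi_k\|_{\Lambda_k^{-1}}^2\le2d\log(1+K).$$
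*If the $\eta_i$ are adapted and conditionally $\sigma$-sub-Gaussian, then with probability at least $1-\delta$, for all $k\le K$,*
$$\Big\|\sum_{i<k}\eta_i\phi_i\Big\|_{\Lambda_k^{-1}}^2\le\sigma^2\big(d\log(1+K)+2\log(1/\delta)\big).$$
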